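# SECOND-ORDER NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMIZATION PROBLEMS OVER HYPERBOLICITY CONES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

For problems with finitely many smooth inequality constraints, Levitin, Milyutin and Osmolovskii [3] found second-order conditions with no gap: nonnegativity of a certain function on the critical cone is necessary for a minimum, and its coercivity is sufficient. Đỗ Văn Lưu [1] considered the constraint $F(x)\in M$, where $M$ is a closed convex cone. His sufficient condition applies at the vertex of $M$ and requires a uniformly positive multiplier. His second-order necessary condition concerns finitely many inequalities.

Away from the vertex, the curvature of $M$ contributes a term to the necessary condition, as shown by Kawasaki [4] and Cominetti [5]. Bonnans, Cominetti and Shapiro [6] proved that this term closes the gap if $M$ is *second-order regular*. This property is known for the positive semidefinite cone, for cone reducible sets and for their regular preimages [7]. The later theories [8], [9] also require the curvature of the particular set to be analysed. For spectral functions of symmetric matrices this is done in [10].

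The orthant, the Lorentz cone and the semidefinite cone belong to the class of *hyperbolicity cones* of Gårding [11], on which hyperbolic programming is built [12], [13], [14]. To our knowledge, their second-order regularity has been available only through a semidefinite representation or a cone reduction. But a hyperbolicity cone need not be cone reducible, and there are hyperbolic polynomials no power of which has a definite determinantal representation [17]. The closest result known to us for the whole class is the facial error bound of Lourenço, Roshchina and Saunderson [18].

Here we prove that **every hyperbolicity cone is second-order regular**. This follows from an inequality for the least eigenvalue whose constant depends only on the degree and on a spectral gap (Theorem 3.1). We deduce no-gap conditions, without a constraint qualification, for $C^2$ problems with constraints $F(x)\in M$, $G(x)=0$ in Banach spaces (Theorem 4.1). For these we assume that $G'(x_0)$ has closed range and, for sufficiency, that $F'(x_0)$ has finite rank. For regular finite-dimensional problems we also characterize quadratic growth by local K-functions built from finitely many quadratic polynomials (Theorem 5.1). Finally, we exhibit the dual of a hyperbolicity cone for which no curvature term depending on the multiplier and the direction closes the gap.

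The main new step is Theorem 3.1; the passage from it to optimality conditions follows the methods of [3] and [6]. We use the Helton–Vinnikov theorem [15], which represents a hyperbolic polynomial by matrices on the span of three vectors. Our inequality involves four vectors, so it cannot simply be transferred from matrices. We use representations on different subspaces and connect them by an interpolation identity. The generalized Lax conjecture plays no role.

## 2. PROBLEM (I) AND THE TANGENT SETS OF A HYPERBOLICITY CONE

Let $X,Y,Z$ be real Banach spaces. Let $p$ be a continuous homogeneous polynomial of degree $d\ge1$ on $Y$, with $p(e)=1$. We suppose that $p$ is *hyperbolic* with respect to $e$, that is,

$$p(y+se)=\prod_{j=1}^d\big(s+\lambda_j(y)\big)\qquad(y\in Y)$$

with real numbers $\lambda_1(y)\le\dots\le\lambda_d(y)$, called the eigenvalues of $y$. The *hyperbolicity cone* of $p$ is $M=\{y:\lambda_1(y)\ge0\}$. We study the problem

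$$\text{(I)}\qquad\begin{cases}f_0(x)\to\inf,\\ F(x)\in M,\\ G(x)=0,\end{cases}$$

where $f_0,F,G$ map an open subset of $X$ into $\mathbb R,Y,Z$. Its Lagrangian is

$$\mathcal L(x,\alpha,y^*,z^*)=\alpha f_0(x)-\langle y^*,F(x)\rangle+\langle z^*,G(x)\rangle .$$

**Assumptions.**

(i) The point $x_0$ is admissible, and $f_0,F,G$ are of class $C^2$ near $x_0$.

(ii) The range of $G'(x_0)$ is closed.

(iii) The operator $F'(x_0)$ has finite rank. This is automatic if $X$ or $Y$ is finite-dimensional.

Two known theorems will be needed. The first involves only the restriction of $p$ to the span of $e,g,y_1,y_2$.

**THEOREM 2.1** (Helton and Vinnikov [15], see [16]; the last assertion uses Gårding [11]). *Let $g,y_1,y_2\in Y$ and $\lambda_1(g)>0$. There are real symmetric $d\times d$ matrices $A_1,A_2$ such that*

$$p(s_0g+s_1y_1+s_2y_2)=p(g)\det(s_0I+s_1A_1+s_2A_2).$$

*The vector on the left belongs to $M$ if and only if the matrix on the right is positive semidefinite.*

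When $g=e$, the vector and the matrix have the same eigenvalues. Hence $\lambda_1$ is concave and positively homogeneous, $|y|:=\max_j|\lambda_j(y)|$ is a seminorm, and

$$|\lambda_j(y+u)-\lambda_j(y)|\le|u|.\tag{2.1}$$

This seminorm is continuous, because the coefficients of $s\mapsto p(y+se)$ are bounded for $\|y\|\le1$. Thus $M$ is a closed convex cone with interior $\{\lambda_1>0\}$. Moreover, $\operatorname{dist}(y,M)$ lies between two fixed positive multiples of $\max\{0,-\lambda_1(y)\}$.

**THEOREM 2.2** (Rellich [19]). *Suppose that a monic polynomial has coefficients real analytic in $t$, and has only real roots for real $t$ near $0$. Then its roots can be labelled so as to be real analytic near $t=0$.*

Fix $y_0\in Y$. The order of finitely many analytic functions does not change for small $t>0$. Therefore, for all $v,w\in Y$, there are expansions

$$\lambda_j(y_0+tv+t^2w)=\lambda_j(y_0)+t\lambda_j'(v)+t^2\lambda_j''(v,w)+O(t^3)\qquad(t\downarrow0).\tag{2.2}$$

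By (2.1), $\lambda_j'(v)$ does not depend on $w$, we have $|\lambda_j'(v)|\le|v|$, and $\lambda_j''(v,\cdot)$ is 1-Lipschitz for $|\cdot|$. Adding $se$ to $y_0$, $v$ or $w$ adds $s$ to the corresponding coefficient in (2.2) and leaves the other two unchanged. The functions $\lambda_1'$ and $\lambda_1''(v,\cdot)$ are limits of concave functions, hence concave. Also

$$\lambda_1(u)\le\lambda_1(y_0+u)-\lambda_1(y_0)\le\lambda_1'(u).\tag{2.3}$$

**DEFINITION 2.1** (see [6], [7]). *For a closed convex set $K$ and a point $y_0\in K$, put*

$$T_K=\{v:\operatorname{dist}(y_0+tv,K)=o(t)\},\qquad T_K^2(v)=\{w:\operatorname{dist}(y_0+tv+t^2w,K)=o(t^2)\},$$

*where $t\downarrow0$. The set $K$ is second-order regular at $y_0$ if the relations*

$$t_n\downarrow0,\qquad t_nw_n\to0,\qquad y_0+t_nv+t_n^2w_n\in K\tag{2.4}$$

*always imply $\operatorname{dist}(w_n,T_K^2(v))\to0$.*

Our $T_K^2$ is one half of the set used in [6], [7]. The difficulty in checking the definition is that $w_n$ may be unbounded.

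**LEMMA 2.1.** *Let $\lambda_1(y_0)=0$. Then $T_M=\{v:\lambda_1'(v)\ge0\}$, and the following hold.*

*a) If $\lambda_1'(v)>0$, then $T_M^2(v)=Y$.*

*b) Let $\lambda_1'(v)=0$. Expand $p(y_0+tv+t^2w)$ in powers of $t$, and let $P_v(w)$ be the first coefficient which is not identically zero in $w$. Then*

$$T_M^2(v)=\{w:\lambda_1''(v,w)\ge0\}=\{w:\text{all coefficients of }s\mapsto P_v(w+se)\text{ are}\ge0\}.\tag{2.5}$$

*This is a nonempty affine section of a hyperbolicity cone.*

*c) If both $v$ and $-v$ belong to $T_M$, then $T_M^2(v)=T_M^2(-v)$.*

*Proof.* The formula for $T_M$, assertion a) and the first equality in (2.5) follow from (2.2). The set in (2.5) contains $se$ for large $s$.

Let $m$ be the number of indices with $\lambda_j(y_0)=0$, and let $k$ of them also satisfy $\lambda_j'(v)=0$. Multiplying the expansions (2.2), we see that $P_v$ is the coefficient of $t^{m+k}$ and that

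$$P_v(w+se)=c\prod_{j=1}^k\big(s+\lambda_j''(v,w)\big),$$

where $c>0$ does not depend on $w$. This gives the second equality. The functions $\lambda_j''(v,\cdot)$ are Lipschitz, so $P_v$ has degree $k$. Its homogenization $\xi^kP_v(w/\xi)$ is therefore, up to a positive factor, hyperbolic with respect to $(\xi,w)=(0,e)$. The set (2.5) is the section $\xi=1$ of its cone.

In c), Theorem 2.2 shows that every analytic eigenvalue branch of $y_0+tv+t^2w$ which vanishes at $t=0$ has zero derivative there. Hence $\lambda_1''(v,w)$ and $\lambda_1''(-v,w)$ both equal the least coefficient of $t^2$ among these branches. ∎

**LEMMA 2.2.** *Suppose that $y_0$ has $m\ge1$ zero eigenvalues and $r=d-m\ge1$ eigenvalues not less than $\gamma>0$. Let $u\in Y$.*

*a) The polynomial $\beta\mapsto p(u+\beta y_0)$ has degree at most $r$. Its coefficient $q(u)$ of $\beta^r$ is a homogeneous polynomial of degree $m$ in $u$, equal to a fixed positive multiple of $\lambda_1'(u)\cdots\lambda_m'(u)$.*

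*b) If $|\lambda_j'(u)|\ge\rho>0$ for all $j\le m$, then every root of $\beta\mapsto p(u+\beta y_0)$ satisfies $|\beta|\le2|u|^2/(\gamma\rho)$.*

*c) If $\lambda_1'(u)\ge0$ and $|u|\le\gamma/2$, then $\lambda_1(y_0+u)\ge-2|u|^2/\gamma$.*

*Proof.* Apply Theorem 2.1 to $e,y_0,u$. In a suitable orthonormal basis, $y_0$ and $u$ are represented by

$$\begin{pmatrix}D&0\\0&0\end{pmatrix},\qquad U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix},\qquad D\succeq\gamma I_r,\quad\|U\|=|u|.$$

By first-order perturbation theory, $\lambda_1'(u),\dots,\lambda_m'(u)$ are the eigenvalues of $U_{22}$. Since $q(u)=\det D\det U_{22}$, we get a).

In b) we have

$$p(u+\beta y_0)=\det U_{22}\,\det\big(\beta D+U_{11}-U_{12}U_{22}^{-1}U_{21}\big).$$

A root therefore satisfies $\gamma|\beta|\le|u|+|u|^2/\rho\le2|u|^2/\rho$.

In c) we have $D+U_{11}\succeq(\gamma/2)I$ and $U_{22}\succeq0$. By the Schur complement test, the matrix of $y_0+u+(2|u|^2/\gamma)e$ is positive semidefinite. ∎

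## 3. A SECOND-ORDER INEQUALITY FOR THE LEAST EIGENVALUE AND ITS CONSEQUENCES

The expansion (2.2) concerns a fixed $w$. We now show that for $j=1$ one half of it survives, with remainder $o(t^2)$, whenever $|w|=o(1/t)$.

**THEOREM 3.1.** *Let $y_0\in Y$ and $\gamma>0$, and suppose that no eigenvalue of $y_0$ lies strictly between $\lambda_1(y_0)$ and $\lambda_1(y_0)+\gamma$. There is a constant $C\ge1$, depending only on $d$ and $\gamma$, such that*

$$\lambda_1(y_0+tv+t^2w)\le\lambda_1(y_0)+t\lambda_1'(v)+t^2\lambda_1''(v,w)+Ct^2\sqrt{t(1+|w|)}\tag{3.1}$$

*whenever $|v|\le1$, $t>0$ and $t(1+|w|)\le1/C$.*

*Proof.* If all eigenvalues of $y_0$ coincide, then by (2.1) the left side equals $\lambda_1(y_0)+t\lambda_1(v+tw)$. In that case (3.1) follows from the concavity of $\lambda_1$. Assume from now on that they do not coincide. Below, $C$ denotes various constants depending only on $d$ and $\gamma$. Fix the numbers

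$$R=\frac1{1+|w|},\qquad\tau=\frac tR,$$

and assume $\tau\le\min\{1,\gamma/4\}$. Then $t\le R\le1$ and $t\le\gamma/4$.

*Step 1. Normalization.* Subtracting multiples of $e$ from $y_0$ and $v$, we arrange that $\lambda_1(y_0)=0$, $\lambda_1'(v)=0$ and $|v|\le2$. We use the notation $m,r,q$ of Lemma 2.2. By (2.3) and Lemma 2.2c),

$$-8s^2/\gamma\le\lambda_1(y_0+sv)\le0\qquad(0\le s\le t).\tag{3.2}$$

Hence $|\lambda_1(y_0+tv+t^2w)|\le t^2(|w|+8/\gamma)$. Subtracting a multiple of $e$ from $w$, and keeping $R,\tau$ unchanged, we obtain

$$\lambda_1(y_0+tv+t^2w)=0,\qquad R|w|\le C.$$

These changes affect the two sides of (3.1) equally, the last term being read as $Ct^2\sqrt\tau$. It remains to prove

$$\lambda_1''(v,w)\ge-C\sqrt\tau.\tag{3.3}$$

*Step 2. Choice of two points on the negative half-line.* For $\varepsilon\in[\sqrt\tau,2\sqrt\tau]$ put

$$u(s)=v+s(w+\varepsilon e),\qquad s_i=-iR\quad(i=1,\dots,m+2).$$

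Then $|u(s_i)|\le C$ and

$$\lambda_j'(u(s_i))=\lambda_j'(v+s_iw)+s_i\varepsilon .$$

For each pair $(i,j)$ with $j\le m$, this expression vanishes at exactly one real value of $\varepsilon$. Choose $\varepsilon\in[\sqrt\tau,2\sqrt\tau]$ at distance at least $\sqrt\tau/(4m(m+2))$ from all these values. Then

$$|\lambda_j'(u(s_i))|\ge R\sqrt\tau/C\qquad(j\le m,\ i\le m+2).$$

By Lemma 2.2b), all roots of $\beta\mapsto p(u(s_i)+\beta y_0)$ satisfy

$$|\beta|\le\frac C{R\sqrt\tau}=\frac{C\sqrt\tau}t.\tag{3.4}$$

The polynomial $q(u(s))$ has degree at most $m$ in $s$ and does not vanish at any $s_i$. The points $s_i$ bound $m+1$ consecutive intervals. Hence there are consecutive points $a=s_i$, $b=s_{i+1}$ such that

$$q(u(s))\ne0\qquad(b\le s\le a).\tag{3.5}$$

*Step 3. A representation along the parabola.* The vector $g=y_0+tu(t)$ satisfies $\lambda_1(g)=t^2\varepsilon>0$, and

$$u(s)=\Big(1-\frac st\Big)v+\frac s{t^2}(g-y_0).$$

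Apply Theorem 2.1 to $g,y_0,v$. We get symmetric matrices $E$ and $U(s)$, the latter affine in $s$, such that

$$p(u(s)+\beta y_0)=c\det\big(U(s)+\beta E\big),\qquad c>0,\tag{3.6}$$

and such that $u(s)+\beta y_0\in M$ if and only if $U(s)+\beta E\succeq0$. Here $E\succeq0$ and $E+tU(t)\succ0$. By (2.3) and Lemma 2.2a) we have $q(g)>0$. Thus $p(g+\beta y_0)$ has degree $r$ in $\beta$, and $E$ has rank $r$.

All these properties are preserved by congruence, so we may take $E=\operatorname{diag}(I_r,0)$. The lower right block $U_{22}(t)$ is then positive definite. A further congruence in this block diagonalizes $U_{22}(0)$ and $U_{22}(t)$ simultaneously. Thus

$$U_{22}(s)=\operatorname{diag}\big(l_1(s),\dots,l_m(s)\big),$$

where the $l_j$ are affine and $l_j(t)>0$. Comparing the coefficients of $\beta^r$ in (3.6), we see that $\prod_jl_j(s)$ is a positive multiple of $q(u(s))$.

By (2.3), $t\lambda_1'(u(t))\ge\lambda_1(g)>0$. Since $\lambda_1'(u(0))=0$, concavity gives $\lambda_1'(u(s))>0$ for $0<s\le t$. So $q(u(s))>0$ on this interval. Together with (3.5), this yields

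$$l_j(s)>0\quad(0<s\le t),\qquad l_j(0)\ge0,\qquad l_j(a)l_j(b)>0.\tag{3.7}$$

Let $c_j(s)\in\mathbb R^r$ be the columns of $U_{12}(s)$, and put

$$\Psi(s)=\sum_{j=1}^m\frac{c_j(s)c_j(s)^{\mathsf T}}{l_j(s)}-U_{11}(s).$$

Where $\Psi$ is defined, the determinant in (3.6) equals $\prod_jl_j(s)\cdot\det(\beta I-\Psi(s))$. The eigenvalues of the symmetric matrices $\Psi(a)$ and $\Psi(b)$ are therefore roots of the kind estimated in (3.4). Hence

$$\|\Psi(a)\|+\|\Psi(b)\|\le C\sqrt\tau/t.\tag{3.8}$$

For $0<s\le t$, the Schur complement test gives

$$u(s)+\beta y_0\in M\iff\Psi(s)\preceq\beta I.\tag{3.9}$$

In particular, $t\Psi(t)\preceq I$, because $g\in M$.

*Step 4. Interpolation.* Let $L(s)$ be the affine matrix function which agrees with $\Psi$ at $a$ and $b$. We have $a-b=R$, and every point of $[0,t]$ is within $(m+3)R$ of $a$ and $b$. So (3.8) gives

$$t\|L(s)\|\le C\sqrt\tau\qquad(0\le s\le t).\tag{3.10}$$

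Let a dot denote the derivative in $s$. The vectors $k_j=\dot l_jc_j-l_j\dot c_j$ are constant. We claim that

$$s\big(\Psi(s)-L(s)\big)=\sum_{j=1}^m\frac{(s-a)(s-b)}{l_j(a)l_j(b)}\cdot\frac s{l_j(s)}\;k_jk_j^{\mathsf T}.\tag{3.11}$$

It suffices to check that the second divided difference of $c_jc_j^{\mathsf T}/l_j$ at $a,b,s$ equals $k_jk_j^{\mathsf T}/(l_j(a)l_j(b)l_j(s))$. If $\dot l_j\ne0$, then $c_jc_j^{\mathsf T}/l_j$ differs from $k_jk_j^{\mathsf T}/(\dot l_j^{\,2}l_j)$ by an affine function, and the second divided difference of $1/l_j$ is $\dot l_j^{\,2}/(l_j(a)l_j(b)l_j(s))$. If $\dot l_j=0$, the divided difference is $\dot c_j\dot c_j^{\mathsf T}/l_j=k_jk_j^{\mathsf T}/l_j^3$. This proves (3.11).

Since $a,b<0$, the function $(s-a)(s-b)$ is positive and increasing on $(0,t]$. By (3.7), the function $s/l_j(s)$ is positive there and has derivative $l_j(0)/l_j(s)^2\ge0$. Also $l_j(a)l_j(b)>0$. Hence the matrix function (3.11) is nondecreasing on $(0,t]$ in the semidefinite order. Using (3.10), we obtain

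$$s\Psi(s)\preceq t\Psi(t)-tL(t)+sL(s)\preceq(1+\delta)I\qquad(0<s\le t),$$

where $\delta=C\sqrt\tau$.

*Step 5. Conclusion.* By (3.9), the last inequality says that

$$(1+\delta)y_0+sv+s^2(w+\varepsilon e)\in M\qquad(0<s\le t).$$

Put $s=(1+\delta)s'$, divide by $1+\delta$, and let $s'\downarrow0$. This gives

$$\lambda_1''\big(v,(1+\delta)(w+\varepsilon e)\big)\ge0.$$

By (3.2), $\lambda_1''(v,0)\ge-8/\gamma$. The concavity of $\lambda_1''(v,\cdot)$ now yields

$$\lambda_1''(v,w)+\varepsilon=\lambda_1''(v,w+\varepsilon e)\ge-\frac\delta{1+\delta}\cdot\frac8\gamma .$$

As $\varepsilon\le2\sqrt\tau$, this is (3.3). ∎

**THEOREM 3.2.** *The hyperbolicity cone of a continuous hyperbolic polynomial on a real Banach space is second-order regular at each of its points.*

*Proof.* Let (2.4) hold with $K=M$. Then $v\in T_M$. By Lemma 2.1 we need only consider the case $\lambda_1(y_0)=\lambda_1'(v)=0$, since otherwise $T_M^2(v)=Y$. Replacing $(t_n,v,w_n)$ by $(\kappa t_n,v/\kappa,w_n/\kappa^2)$ with a large $\kappa$, we may assume $|v|\le1$. For large $n$, (3.1) and (2.5) give

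$$w_n+C\sqrt{t_n(1+|w_n|)}\;e\in T_M^2(v),$$

and the coefficient of $e$ tends to zero. ∎

The same conclusion holds for general convex constraints on the eigenvalues. Write $\lambda=(\lambda_1,\dots,\lambda_d)$. If $S\subset\mathbb R^d$ is closed, convex and invariant under permutations, then $K=\{y:\lambda(y)\in S\}$ is closed and convex [13].

**COROLLARY 3.1.** *If such a set $S$ has nonempty interior and is second-order regular at $\lambda(y_0)\in S$, then $K$ is second-order regular at $y_0$.*

*Proof.* Following [13], consider for each $i$ the function

$$p_i(y)=\prod_{|J|=i}\ \frac1i\sum_{j\in J}\lambda_j(y),\qquad J\subset\{1,\dots,d\}.$$

It is a symmetric polynomial in the eigenvalues, hence a continuous homogeneous polynomial in $y$. It is hyperbolic with respect to $e$, and its least eigenvalue is $(\lambda_1+\dots+\lambda_i)/i$.

Let (2.4) hold, and put

$$y_n=y_0+t_nv+t_n^2w_n,\qquad a_n=\lambda(y_0)+t_n\lambda'(v)+t_n^2\lambda''(v,w_n).$$

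Since $t_n\lambda''(v,w_n)\to0$, the coordinates of $a_n$ are nondecreasing for large $n$. By Theorem 3.1 applied to $p_i$, the sum of the first $i$ of them is at least $\lambda_1(y_n)+\dots+\lambda_i(y_n)-\kappa_n$, where $0\le\kappa_n=o(t_n^2)$. For $i=d$ the two sums are equal, because $p_d$ is linear.

Thus, if $d\ge2$, the vector $a_n$ is majorized by $\lambda(y_n)+\kappa_n(-1,0,\dots,0,1)$, and so is a convex combination of permutations of this vector. If $d=1$, then $a_n=\lambda(y_n)$. In both cases $\operatorname{dist}(a_n,S)=o(t_n^2)$. The regularity of $S$ gives

$$\operatorname{dist}\big(\lambda''(v,w_n),T_S^2(\lambda'(v))\big)\to0.$$

By symmetry and convexity, $S$ contains a ball of some radius $\rho>0$ about a point $(c,\dots,c)$. Choose positive $\varepsilon_n\to0$ such that the last distance is less than $\varepsilon_n\rho$. For fixed $n$ and small $t>0$, the point $y(t)=y_0+tv+t^2w_n$ satisfies $\operatorname{dist}(\lambda(y(t)),S)<\varepsilon_n\rho t^2$. Hence $(1-\varepsilon_nt^2)y(t)+\varepsilon_nt^2ce\in K$. This shows that $w_n+\varepsilon_n(ce-y_0)\in T_K^2(v)$. ∎

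**Remark.** We do not know whether the square root in (3.1) can be replaced by the first power.

## 4. NECESSARY AND SUFFICIENT CONDITIONS FOR PROBLEM (I)

From now on $y_0=F(x_0)$. Let $M^*$ be the cone of continuous linear functionals nonnegative on $M$. Denote by $\Omega$ the set of triples $(\alpha,y^*,z^*)$ such that

$$\alpha\ge0,\quad y^*\in M^*,\quad\langle y^*,y_0\rangle=0,\quad\mathcal L_x'(x_0,\alpha,y^*,z^*)=0,\quad\alpha+\langle y^*,e\rangle+\|z^*\|=1.$$

This set is bounded, since $|\langle y^*,y\rangle|\le\langle y^*,e\rangle|y|$ for $y^*\in M^*$. The critical cone is

$$\mathcal C=\{h\in X:\ f_0'(x_0)h\le0,\ F'(x_0)h\in T_M,\ G'(x_0)h=0\}.$$

For $h\in\mathcal C$ and a triple in $\Omega$, stationarity gives

$$\alpha f_0'(x_0)h=\langle y^*,F'(x_0)h\rangle=0.\tag{4.1}$$

Put

$$H(y^*,v)=\inf\{\langle y^*,w\rangle:w\in T_M^2(v)\},$$

$$\omega(h)=\sup_\Omega\Big\{\tfrac12\mathcal L_{xx}''(x_0,\alpha,y^*,z^*)(h,h)+H\big(y^*,F'(x_0)h\big)\Big\}\qquad(h\in\mathcal C),$$

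with $\sup\emptyset=-\infty$. By (4.1) and Lemma 2.1, the values of $H$ occurring here are finite and nonnegative. Each is either zero or the value of a linear program over the explicit set (2.5).

As in [3], we use the function

$$\sigma(x)=\max\{f_0(x)-f_0(x_0),\ -\lambda_1(F(x)),\ \|G(x)\|\}.$$

We call the constraints *regular* at $x_0$ if $G'(x_0)$ is onto and $y_0+F'(x_0)\bar h\in\operatorname{int}M$ for some $\bar h\in\operatorname{Ker}G'(x_0)$.

**THEOREM 4.1.** *Let Assumptions (i), (ii) hold.*

*a) If $x_0$ is a local solution of Problem (I), then $\Omega\ne\emptyset$ and $\omega(h)\ge0$ for all $h\in\mathcal C$.*

*b) If Assumption (iii) also holds, the following conditions are equivalent, and they imply that $x_0$ is a strict local solution:*

$$\omega(h)\ge c\|h\|^2\quad\text{for some }c>0\text{ and all }h\in\mathcal C\setminus\{0\};\tag{4.2}$$

$$\sigma(x)\ge c\|x-x_0\|^2\quad\text{for some }c>0\text{ and all }x\text{ near }x_0.\tag{4.3}$$

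*c) If, in addition, the constraints are regular at $x_0$, these conditions are equivalent to*

$$f_0(x)\ge f_0(x_0)+c\|x-x_0\|^2\quad\text{for some }c>0\text{ and all admissible }x\text{ near }x_0.\tag{4.4}$$

*Proof.* For a) and b) we absorb the objective into the constraint. The cone $\mathbb R_+\times M$ is the hyperbolicity cone of $(\xi,y)\mapsto\xi p(y)$ with respect to $(1,e)$. Replace $M,e,F,y^*$ by

$$\mathbb R_+\times M,\qquad(1,e),\qquad(f_0(x_0)-f_0,F),\qquad(\alpha,y^*).$$

This changes neither $\mathcal C$ nor $\Omega$, and by (4.1) it does not change $\omega$. In the new notation, $\sigma=\max\{-\lambda_1(F),\|G\|\}$ and, up to a constant, $\mathcal L=-\langle y^*,F\rangle+\langle z^*,G\rangle$. Write $A=F'(x_0)$ and $B=G'(x_0)$.

For $h\in\mathcal C$ consider the nonempty convex set

$$W_h=\Big\{\big(w-A\xi-\tfrac12F''(x_0)(h,h),\ B\xi+\tfrac12G''(x_0)(h,h)\big):\ w\in T_M^2(Ah),\ \xi\in X\Big\}.$$

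If $(y,z)\in W_h$ corresponds to $(w,\xi)$, then along the curve $x(t)=x_0+th+t^2\xi$ we have

$$\operatorname{dist}\big(F(x(t))+t^2y,M\big)=o(t^2),\qquad G(x(t))=t^2z+o(t^2).\tag{4.5}$$

Suppose that a nonzero continuous functional $(y^*,z^*)$ is bounded below on $W_h$. Varying $\xi$ gives $A^*y^*=B^*z^*$. Since $T_M^2(Ah)+M+\mathbb Ry_0\subset T_M^2(Ah)$, we also get $y^*\in M^*$ and $\langle y^*,y_0\rangle=0$. After multiplication by a positive number, the functional therefore belongs to $\Omega$, and then

$$\omega(h)\ge\inf\{\langle y^*,y\rangle+\langle z^*,z\rangle:(y,z)\in W_h\}.\tag{4.6}$$

a) If $B$ is not onto, Assumption (ii) provides a unit functional $z^*$ annihilating its range. Both $(0,z^*)$ and $(0,-z^*)$ belong to $\Omega$, so $\omega\ge0$.

Let $B$ be onto. We claim that $(-\varepsilon e,0)\notin W_h$ for $\varepsilon>0$. Otherwise, (4.5) and Lyusternik's theorem [2] give points $\tilde x(t)=x(t)+o(t^2)$ with $G(\tilde x(t))=0$ and $F(\tilde x(t))\in\operatorname{int}M$. In the original notation these points are admissible and satisfy $f_0(\tilde x(t))<f_0(x_0)$, which is impossible.

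Thus $0$ is not an interior point of $W_h$. But $W_h$ has interior points, because $T_M^2(Ah)$ has them and the operator $(w,\xi)\mapsto(w-A\xi,B\xi)$ is onto, hence open. So there is a nonzero continuous functional which is nonnegative on $W_h$. By (4.6), $\Omega\ne\emptyset$ and $\omega(h)\ge0$.

b) Assume (4.3), and let $h\in\mathcal C\setminus\{0\}$. By (4.5), the set $W_h$ misses the open convex set $\{(y,z):\max\{|y|,\|z\|\}<c\|h\|^2\}$. A separating functional is at least

$$c\|h\|^2\big(\langle y^*,e\rangle+\|z^*\|\big)$$

on $W_h$. Hence (4.6) gives (4.2).

Now suppose that (4.3) fails. Then there are points $x_n=x_0+t_nh_n$ with $\|h_n\|=1$, $t_n\downarrow0$ and $\sigma(x_n)=o(t_n^2)$. In particular $Bh_n\to0$. By Assumption (iii) we may assume that $Ah_n\to v$. By (ii) and (iii), the operator $(A,B)$ has closed range. The open mapping theorem therefore gives vectors $h_n'$ with

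$$Ah_n'=v,\qquad Bh_n'=0,\qquad\|h_n'-h_n\|\to0.$$

The point $F(x_n)+\sigma(x_n)e$ belongs to $M$. It equals $y_0+t_nv+t_n^2w_n$, where

$$w_n=\frac{Ah_n-v}{t_n}+\tfrac12F''(x_0)(h_n,h_n)+o(1),\qquad t_nw_n\to0.$$

Hence $v\in T_M$ and $h_n'\in\mathcal C$. By Theorem 3.2, $\operatorname{dist}(w_n,T_M^2(v))\to0$.

For $(y^*,z^*)\in\Omega$ we have $\langle y^*,v\rangle=0$. Since $G(x_n)=o(t_n^2)$, we also have

$$\langle y^*,Ah_n\rangle=\langle z^*,Bh_n\rangle=-\tfrac12t_n\langle z^*,G''(x_0)(h_n,h_n)\rangle+o(t_n).$$

It follows that, uniformly on the bounded set $\Omega$,

$$H(y^*,v)\le\langle y^*,w_n\rangle+o(1)=-\tfrac12\mathcal L_{xx}''(h_n,h_n)+o(1)=-\tfrac12\mathcal L_{xx}''(h_n',h_n')+o(1).$$

Thus $\limsup\omega(h_n')\le0$ while $\|h_n'\|\to1$, and (4.2) fails.

We return to the original notation. At admissible points, $\sigma(x)=\max\{f_0(x)-f_0(x_0),0\}$. So (4.3) implies (4.4), and in particular strict local optimality.

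c) For regular constraints, Robinson's theorem [20] bounds the distance from a point $x$ near $x_0$ to the admissible set by a constant multiple of $\operatorname{dist}(F(x),M)+\|G(x)\|$. If (4.3) fails, there are therefore admissible points $\tilde x_n=x_n+o(t_n^2)$, with $x_n$ as above. They satisfy $f_0(\tilde x_n)\le f_0(x_0)+o(t_n^2)$, so (4.4) fails. ∎

**Applications.**

1) For $p(\xi)=\xi_1\cdots\xi_d$, the cone $M$ is the orthant and $H=0$. Theorem 4.1 becomes the classical pair of conditions of [3]; compare Corollary 4.1 of [1].

2) Let $F(x_0)=0$, as in Theorem 2.2 of [1]. Then $T_M=M$ and $0\in T_M^2(v)$ for all $v\in M$, so again $H=0$. Under Assumptions (i)–(iii), the multiplier may depend on the direction and need not be uniformly positive.

3) On $\mathbb R^4$ take $p(\xi)=(\xi_1\xi_4-\xi_2^2)(\xi_1\xi_4-\xi_3^2)$, $e=(1,0,0,1)$ and $y_0=(1,0,0,0)$. If $v_4=0$, then $P_v(w)=(w_4-v_2^2)(w_4-v_3^2)$. For the fourth coordinate functional $y^*$, formula (2.5) gives

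$$H(y^*,v)=\max\{v_2^2,v_3^2\}.$$

For a $C^2$-cone reducible set the curvature term is a quadratic form [7, Section 3.4.4]. So the reduction method used for the semidefinite cone does not extend to all hyperbolicity cones.

The next example shows that Theorem 4.1 cannot be extended to arbitrary convex cones by choosing $H$ differently.

**Example 4.1.** Let $\mathcal P_{2n}$ be the cone of nonnegative polynomials of degree at most $2n$ in one real variable $s$. The cone $K=\mathcal P_{10}\times\mathcal P_4$ is dual to a product of two cones of positive semidefinite Hankel matrices, which is a hyperbolicity cone. For a quadratic form $Q$, consider at the origin the problem

$$\text{(II)}\qquad\begin{cases}a+b-Q(\xi,\eta)\to\inf,\\ \big(s^{10}+2\xi s^5+\eta s^2+a,\ \ s^4+\eta s+b\big)\in K,\end{cases}$$

and also its restrictions in which $(\xi,\eta)$ is confined to a line through $0$.

All these problems have regular constraints. By the Cauchy–Schwarz inequality, a functional in $\mathcal P_{2n}^*$ vanishing at $s^{2n}$ is a multiple of evaluation at $0$. So they all have the same unique multiplier with $\alpha=1$, and their critical directions are given by $a=b=0$.

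Suppose that some extended-real-valued term, depending only on $K$, the base point, the multiplier and $F'(x_0)h$, made the conditions of Theorem 4.1 respectively necessary and sufficient for all these problems. Denote its value for $\alpha=1$ by $\widetilde H(\xi,\eta)$.

On any line other than $\eta=0$, admissibility implies $a\ge0$ and $b\ge3|\eta/4|^{4/3}$. The origin is then a local solution for every $Q$. Necessity forces $\widetilde H(\xi,\eta)=+\infty$ for $\eta\ne0$. On the line $\eta=0$, admissibility means $a\ge\xi^2$ and $b\ge0$. Taking $Q=\xi^2$ gives $\widetilde H(\xi,0)\ge\xi^2$.

Consequently the sufficient condition holds for the unrestricted Problem (II) with $Q=\xi^2/2$. However, by Young's inequality the points

$$a=0,\qquad\eta=2|\xi|^{8/5},\qquad b=\eta^{4/3}$$

are admissible. The objective there equals $2^{4/3}|\xi|^{32/15}-\xi^2/2$, which is negative for small $\xi\ne0$. So no such term exists.

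## 5. LOCAL K-FUNCTIONS OF PROBLEM (I)

In the terminology of [1], [2], a *local K-function* at $x_0$ is a function $\varphi$ such that $\varphi(x_0)=f_0(x_0)$, $\varphi\le f_0$ near $x_0$, and $\varphi\ge\varphi(x_0)$ at admissible points near $x_0$. We show that quadratic growth can be certified by a K-function which uses only finitely many quadratic inequalities valid on $M$ near $y_0$. In this section $X$ and $Y$ are finite-dimensional.

The quadratic forms in the next proof are a standard device in the theory of second-order subjets.

**LEMMA 5.1.** *Let $y^*\in M^*$, $v\in T_M$ and $\langle y^*,y_0\rangle=\langle y^*,v\rangle=0$. For every $\theta<H(y^*,v)$ there is a quadratic form $Q$ on $Y$ such that $Q(v)\ge\theta$ and*

$$\langle y^*,y\rangle\ge Q(y-y_0)\quad\text{for all }y\in M\text{ near }y_0.$$

*Proof.* If $\theta\le0$, take $Q=0$. Otherwise $v\ne0$. Choose a scalar product on $Y$ in which $\|v\|=1$, and put

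$$Q_n(u)=\theta\,(u,v)^2-n\|u-(u,v)v\|^2.$$

If no $Q_n$ has the required property, there are $u_n\to0$ with $y_0+u_n\in M$ and $0\le\langle y^*,u_n\rangle<Q_n(u_n)$. Then $t_n=(u_n,v)\ne0$, and we can write $u_n=t_nv+t_n^2w_n$ with

$$\|t_nw_n\|^2<\theta/n,\qquad\langle y^*,w_n\rangle<\theta.$$

We may assume that the $t_n$ have a fixed sign. If they are negative, then $-v\in T_M$, and $T_M^2(-v)=T_M^2(v)$ by Lemma 2.1c). In either case Theorem 3.2 gives $\operatorname{dist}(w_n,T_M^2(v))\to0$. Hence $H(y^*,v)\le\theta$, a contradiction. ∎

**THEOREM 5.1.** *Let $X,Y$ be finite-dimensional, let Assumption (i) hold, and let the constraints be regular at $x_0$. Then (4.4) holds if and only if Problem (I) has a local K-function of the form*

$$\varphi(x)=f_0(x_0)+\min_{1\le i\le N}\big\{\pi_i(F(x))-\langle z_i^*,G(x)\rangle\big\}$$

*with $f_0(x)-\varphi(x)\ge c\|x-x_0\|^2$ near $x_0$ for some $c>0$. Here $z_i^*\in Z^*$, and the $\pi_i$ are polynomials of degree at most two which vanish at $y_0$ and are nonnegative on $M$ near $y_0$.*

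*Proof.* Every function $\varphi$ of this form equals $f_0(x_0)$ at $x_0$ and is at least $f_0(x_0)$ at nearby admissible points. This proves sufficiency.

Assume (4.4). For each unit vector $h$ we shall choose $\pi$ and $z^*$ of the stated kind so that

$$\psi(x)=f_0(x)-f_0(x_0)-\pi(F(x))+\langle z^*,G(x)\rangle$$

satisfies $\psi(x_0+th')\ge c_ht^2$, with $c_h>0$, for all small $t>0$ and all $h'$ near $h$. The compactness of the unit sphere then completes the proof.

If $h\notin\mathcal C$, we can make $\psi'(x_0)h>0$:

- If $f_0'(x_0)h>0$, take $\pi=0$ and $z^*=0$.
- If $G'(x_0)h\ne0$, take $\pi=0$ and a suitable large $z^*$.
- If $F'(x_0)h\notin T_M$, take $z^*=0$, and let $\pi$ be a large multiple of a linear functional which is nonnegative on $T_M$ and negative at $F'(x_0)h$. It is of the stated kind because $T_M\supset M+\mathbb Ry_0$.

Let $h\in\mathcal C$. By Theorem 4.1, $\omega(h)>0$. Every triple in $\Omega$ has $\alpha>0$. Indeed, $\alpha=0$ would give $\langle y^*,y_0+F'(x_0)\bar h\rangle=0$, hence $y^*=0$, and then $z^*=0$. After rescaling to $\alpha=1$, Lemma 5.1 provides a multiplier $(1,y^*,z^*)$ and a quadratic form $Q$ such that

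$$\tfrac12\mathcal L_{xx}''(h,h)+Q(F'(x_0)h)>0$$

and such that $\pi(y)=\langle y^*,y\rangle-Q(y-y_0)$ is of the stated kind. For this choice,

$$\psi(x_0+\xi)=\tfrac12\mathcal L_{xx}''(\xi,\xi)+Q(F'(x_0)\xi)+o(\|\xi\|^2),$$

which gives the required bound. ∎
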